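# Exact Delay Law of Balanced Task Replication in Vehicular Clouds: Critical Deadline, Reliability Exponent and Vehicle Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In encounter-based vehicular cloud computing, a roadside unit hands replicas of $N$ tasks to passing vehicles. The balanced-task-assignment (BETA) policy of Jiang, Zhou, Guo and Niu always replicates the least replicated unfinished task. Its delay has been described by a Rayleigh-type upper bound, computed as if finished tasks were still being replicated. This paper determines what skipping them is worth, for Poisson vehicle arrivals and independent exponential return times. In the short-deadline limit, we obtain the joint law of all completion times for every $N$. Its tail exponent is that of the Rayleigh formula with $N$ replaced by $1+\frac13+\dots+\frac1{2N-1}$, and for large $N$ its violation ratio follows a squared cosine that reaches zero. At any fixed load, with $N\to\infty$, we find an explicit critical deadline. Below it the violation ratio has an explicit positive limit. Above it the ratio decays as $\exp\{-(I+o(1))N/\ln N\}$, with $I$ given explicitly. Finally, under a linear speed-density relation, we show that one third of the jam density maximizes $I$ in the limit of long deadlines, whereas the density minimizing the critical deadline tends to one half of the jam density under heavy load.

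**Index Terms.** Vehicular cloud computing, task replication, hard deadline, fluid limit, large deviations.

## I. Introduction

A roadside unit (RSU) can borrow the processors of passing vehicles, but it gets an output back only when the vehicle next meets an RSU. Replicating a task over several vehicles protects against this random delay. Jiang, Zhou, Guo and Niu [1] studied a batch of $N$ such tasks with a common deadline $D$. They proposed the BETA policy and showed it to be optimal in their sampled-time model. They left its exact performance open and derived an upper bound instead. If vehicles arrive at rate $a$ and each replica returns at rate $b$, then for short deadlines their bound on the deadline violation ratio is
$$
\exp\{-abD^2/(2N)\}. \tag{1}
$$
This Rayleigh formula agrees well with their simulations. It is also the basis of their rule that the best vehicle density is one third of the jam density.

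The bound is computed for a policy that keeps replicating finished tasks. BETA skips them, and so concentrates the whole vehicle flow on fewer and fewer tasks. How much does this gain, and what is the actual delay law? We show that the gain changes the form of the law, and that it matters most at the small violation ratios which hard deadlines call for.

Later work on vehicular replication reviews the result of [1] (see [2]), learns which vehicles to use [3], or optimizes a fixed number of replicas per task [4]. In parallel computing, even spreading of replicas was studied by Borst *et al.* [5] and by Behrouzi-Far and Soljanin [6]. The closest analyses of adaptive replication are those of Wang, Joshi and Wornell [7], who replicate the stragglers of a large batch at one chosen time, and of Poloczek and Ciucu [8], in whose model idle servers replicate the remaining tasks. Both cancel redundant copies, which releases their servers. Here servers arrive in an external stream and cannot be recalled. To our knowledge, the bound of [1] is the best available description of BETA's performance.

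The contributions are as follows.

- We solve the short-deadline regime exactly for every $N$ (Theorem 1). The Rayleigh formula understates the tail exponent by a factor asymptotic to $2N/\ln N$. For large $N$, the delay follows a squared-cosine law, and the batch completion time has Gaussian fluctuations (Theorem 2).
- For every fixed load $bN/a$ and $N\to\infty$, we find the limiting violation ratio, the critical deadline at which it vanishes, and the exact exponent beyond that deadline (Theorem 3). In this regime (1) is a positive constant.
- Under the linear speed-density relation, we identify conditions under which the one-third rule remains valid for the exact large-batch performance (Corollary 2).

Section II gives the model, and Section III the representation on which the analysis rests. Sections IV and V treat short deadlines and fixed loads. Section VI concerns road traffic, Section VII gives numerical examples, and Section VIII concludes. The longer proofs are in the appendices.

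We write $y_+=\max\{y,0\}$, and $\Rightarrow$ denotes convergence in distribution. The variables $E_1,E_2,\dots$ are independent exponentials of mean one.

## II. System Model and Problem Formulation

We use the continuous-time form of the Markov model in [1, Sec. III]. The number $M$ of vehicles is held fixed. There are $B$ RSUs, and each vehicle meets each RSU at rate $\mu$. The assumptions are the following.

1. *Vehicle arrivals.* Vehicles reach the RSU holding the tasks as a Poisson process $A(t)$ of constant rate $a=M\mu$. Each takes one replica.
2. *Output returns.* Each replica returns after an independent exponential time of rate $b=B\mu$. A task finishes at the first return of one of its replicas, and the RSU learns this immediately.

At time zero there are $N$ tasks and no replicas. BETA gives each vehicle an unfinished task with the fewest replicas, breaking ties arbitrarily.

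Let $n(t)$ be the number of unfinished tasks, and let $C_k$ be the time at which it drops from $k$ to $k-1$. The batch completion time is $T=C_1$. The mean deadline violation ratio is
$$
p(D)=\frac{\mathbb E[n(D)]}{N}=\frac1N\sum_{k=1}^N\Pr\{C_k>D\},
$$
and therefore
$$
\frac1N\Pr\{T>D\}\le p(D)\le\Pr\{T>D\}. \tag{2}
$$
We put $\varepsilon=b/a$ and call $\rho=bN/a$ the *load*.

*Remark 1.* Suppose that a policy ignores completions. Given its assignments, a task misses the deadline with probability $e^{-H}$, where $H$ is the sum of $b(D-t)$ over its replication times $t\le D$. The mean of $H$, averaged over the tasks, is at most $abD^2/(2N)$. By Jensen's inequality, the violation ratio is *at least* (1). Every improvement on (1) below is thus due to completion feedback.

## III. Embedded-Chain Representation

Let $\gamma(t)$ be the total number of replicas of unfinished tasks. Under BETA the state is *balanced*, meaning that the replica counts of unfinished tasks differ by at most one. Hence $(n,\gamma)$ is a Markov chain. An arrival increases $\gamma$ by one, and completions occur at total rate $b\gamma$.

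We measure time by the number of vehicles used. For $1\le k\le n$, define
$$
R_{n,k}=\Big(2\sum_{j=k}^n\frac{E_j}{j^2}\Big)^{1/2},\qquad
Z_{n,k}=kR_{n,k}+\sum_{j=k+1}^nR_{n,j}. \tag{3}
$$
Also let $\Lambda(y)=\int_0^y\ln(1+x)\,dx$, a continuous increasing function with $\Lambda(0)=0$.

**Lemma 1.** *Start BETA from a balanced state with $n$ tasks and $s$ replicas. Consider the completion that leaves $k-1$ tasks. Let $K_k$ be the number of vehicles used up to that moment, and let $\gamma_k$ be the value of $\gamma$ just before it. Put $\Theta=1+\varepsilon\max_k\gamma_k$. The process can be constructed together with $E_1,\dots,E_n$ so that, for all $k$,*
$$
\frac{Z_{n,k}}{\sqrt\varepsilon}-3n-s\le K_k\le\sqrt{\frac\Theta\varepsilon}\,Z_{n,k}+3n, \tag{4}
$$
*and*
$$
\Lambda(\Theta-1-\varepsilon)\le\frac{(\varepsilon s)^2}{2}+\varepsilon\sum_{j=1}^nE_j. \tag{5}
$$

*Proof.* See Appendix A. ∎

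*Remark 2.* The intuition is as follows. While $k$ tasks remain, with about $x$ replicas each, $x$ grows at rate $a/k$ and a completion occurs at rate $bkx$. On the clock $\varepsilon x^2/2$, completions therefore occur at rate $k^2$. This is a pure death process with quadratic rates, similar to the one in Kingman's coalescent [9]. Thus $R_{n,k}/\sqrt\varepsilon$ approximates the final replica count of the $k$-th last task.

To return from vehicle counts to time, we use $K_k=A(C_k)$, which gives
$$
\{K_k>A(D)\}\subseteq\{C_k>D\}\subseteq\{K_k\ge A(D)\}. \tag{6}
$$

## IV. Exact Performance in the Short-Deadline Regime

Formula (1) is derived in [1] for $bD\to0$. To keep it nondegenerate, we fix $z=\sqrt{ab}\,D$ and let $\varepsilon\to0$, so that $bD=z\sqrt\varepsilon\to0$. Formula (1) then reads $e^{-z^2/(2N)}$.

**Theorem 1.** *For every fixed $N$, as $\varepsilon\to0$,*
$$
\sqrt{ab}\,(C_1,\dots,C_N)\Rightarrow(Z_{N,1},\dots,Z_{N,N}).
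$$
*In particular,*
$$
p\big(z/\sqrt{ab}\big)\to P_N(z):=\frac1N\sum_{k=1}^N\Pr\{Z_{N,k}>z\}.
$$
*The vector $(R_{N,1},\dots,R_{N,N})$ has density*
$$
(N!)^2\prod_{k=1}^N r_k\,e^{-(2k-1)r_k^2/2},\qquad r_1>\dots>r_N>0. \tag{7}
$$

*Proof.* See Appendix B. ∎

The scaled batch completion time is thus a sum of $N$ independent Rayleigh variables, with squared scales $1,\frac13,\dots,\frac1{2N-1}$, conditioned to be in decreasing order. For $N=1$ this recovers (1). For general $N$, put
$$
h_N=\sum_{k=1}^N\frac1{2k-1}=\frac12\ln N+O(1),\qquad m_N=\frac\pi2\sqrt{2N+1}.
$$

**Theorem 2.** *The limit law in Theorem 1 has the following properties.*

*1) (Tail) For every $N\ge1$ and $z\ge0$,*
$$
\exp\Big\{-\frac{z^2}{2h_N}\Big\}\le\Pr\{Z_{N,1}>z\}\le\exp\Big\{-\frac{(z-m_N)_+^2}{2h_N}\Big\}. \tag{8}
$$
*Consequently, for fixed $N$, $-\ln P_N(z)\sim z^2/(2h_N)$ as $z\to\infty$.*

*2) (Squared-cosine law) For fixed $y\ge0$, as $N\to\infty$,*
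$$
P_N\big(y\sqrt{2N}\big)\to
\begin{cases}\cos^2y,& y\le\pi/2,\\ 0,& y>\pi/2.\end{cases}
$$

*3) (Fluctuations) As $N\to\infty$,*
$$
\frac{Z_{N,1}-\pi\sqrt{N/2}}{\sqrt{(2/9)\ln N}}\Rightarrow\mathcal N(0,1).
$$

*Proof.* See Appendix C. ∎

*Remark 3.* In the variable $y$, the Rayleigh formula is $e^{-y^2}$. It differs from $\cos^2y$ only at order $y^4$, so the two are close while violations are frequent. At $y=\pi/2$, however, the Rayleigh formula still predicts about $8.5\%$ violations, and the true limit is zero.

The same argument gives a bound that needs no limit.

**Corollary 1.** *For all $N,a,b,D$ and every integer $j\ge0$,*
$$
p(D)\le\Pr\{A(D)<j\}+\exp\Big\{-\frac1{2h_N}\Big(\frac{\sqrt\varepsilon\,(j-3N)}{\sqrt{1+\varepsilon j}}-m_N\Big)_+^2\Big\}.
$$

*Proof.* If $T>D$ and $A(D)\ge j$, then $K_1\ge j$ by (6). Since $s=0$, we have $\Theta\le1+\varepsilon K_1$. Hence (4) gives $Z_{N,1}\ge\sqrt\varepsilon(K_1-3N)/\sqrt{1+\varepsilon K_1}$, and the right side increases with $K_1$. Apply (8) and (2). ∎

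## V. Critical Deadline and Reliability Exponent at Any Load

We now drop the short-deadline assumption. Fix the load $\rho>0$ and the normalized deadline $\tau=bD$, and let $N\to\infty$. A typical task then receives only a bounded number of replicas.

Define positive numbers $v_k$ by
$$
v_0=\rho,\qquad e^{kv_k}+e^{-kv_{k-1}}=2\quad(k\ge1). \tag{9}
$$
Put $t_0=0$, $t_{k+1}=t_k+v_k$, and
$$
f(\rho)=\sum_{k\ge0}v_k .
$$
In the limit, $v_k/b$ will be the duration of the round in which tasks receive their $(k+1)$-th replica. For $t_k\le t\le t_{k+1}$, let
$$
u(t)=\underbrace{\frac{e^{k(t_{k+1}-t)}-1}{k\rho}}_{\xi(t)}+\underbrace{\frac{1-e^{-(k+1)(t-t_k)}}{(k+1)\rho}}_{\zeta(t)}, \tag{10}
$$
where $\xi(t)=1-t/\rho$ for $k=0$. Set $u(t)=0$ for $t\ge f(\rho)$.

**Theorem 3.** *Fix $\rho=bN/a>0$ and $\tau=bD>0$.*

*1) The critical deadline $D_{\mathrm c}=f(\rho)/b$ is finite. The function $f$ is concave, and*
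$$
\max\big\{\rho,\ \pi\sqrt{\rho/2}\big\}\le f(\rho)\le\rho+2,\qquad
f(\rho)\le\frac{\pi\sqrt{\rho/2}}{\sqrt{1-\rho/8}}\quad\text{if }\rho<8. \tag{11}
$$

*2) As $N\to\infty$, $p(D)\to u(\tau)$. This limit is positive exactly when $\tau<f(\rho)$.*

*3) If $\tau>f(\rho)$, then*
$$
\lim_{N\to\infty}\frac{\ln N}{N}\ln p(D)=\lim_{N\to\infty}\frac{\ln N}{N}\ln\Pr\{T>D\}=-I,\qquad I=\frac{(\tau-f(\rho))^2}{\rho}.
$$

*Proof.* See Appendix D. ∎

*Remark 4.* In the original units, part 3 states that
$$
p(D)=\exp\Big\{-(1+o(1))\frac{ab\,(D-D_{\mathrm c})^2}{\ln N}\Big\},\qquad D>D_{\mathrm c}.
$$
Compared with (1), the deadline is shifted by $D_{\mathrm c}$ and the denominator $2N$ becomes $\ln N$. According to (1), scaling the batch and the vehicle flow together has no effect on reliability. In fact, beyond $D_{\mathrm c}$, it makes even one violation almost exponentially unlikely.

## VI. Consequences for the Vehicle Density

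As in [1, Sec. VI], consider a road of length $S$ with vehicle density $L$ and speed $V=V_{\max}(1-L/L_{\max})$. Then $M=LS$ and $\mu=V/S$, so $a=LV$ and $b=BV/S$.

Put $\nu=BN/S$ and $d=D/N$. Then $\rho=\nu/L$ and $\tau=\nu Vd$, so Theorem 3 applies as $N\to\infty$ with $\nu$, $d$ and $L$ fixed. The critical deadline per task and the exponent are
$$
d_{\mathrm c}(L)=\frac{f(\nu/L)}{\nu V},\qquad I(L)=\nu LV^2\big(d-d_{\mathrm c}(L)\big)_+^2 .
$$

**Corollary 2.** *Under the linear speed-density relation, the following hold on $0<L<L_{\max}$.*

*1) Every minimizer of $d_{\mathrm c}$ is at most $L_{\max}/2$. The minimizers tend to $L_{\max}/2$ as $\nu\to\infty$.*

*2) If $\rho^\dagger=3\nu/L_{\max}<8$, then $d_{\mathrm c}(L_{\max}/3)\le(1-\rho^\dagger/8)^{-1/2}\min_Ld_{\mathrm c}(L)$.*

*3) For every fixed $\nu$, the maximizers of $I$ tend to $L_{\max}/3$ as $d\to\infty$.*

*Proof.* The function $d_{\mathrm c}$ is continuous and at least $1/(LV)$, so the optimizers exist. The unique maximizers of $LV$ and of $V\sqrt L$ are $L_{\max}/2$ and $L_{\max}/3$, respectively.

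For 1), write $d_{\mathrm c}=(f(\rho)/\rho)/(LV)$. Since $f$ is concave and nonnegative, $f(\rho)/\rho$ is nondecreasing in $L$. By (11) it lies in $[1,1+2L_{\max}/\nu]$. Both claims follow.

For 2), write $d_{\mathrm c}=(f(\rho)/\sqrt\rho)/(V\sqrt{\nu L})$. Apply the lower bound $\pi\sqrt{\rho/2}$ at a general $L$, and the last bound of (11) at $L_{\max}/3$.

For 3), write $\sqrt I=(dV\sqrt{\nu L}-f(\rho)/\sqrt\rho)_+$. Comparison with $L_{\max}/3$ shows that, at any maximizer, $V\sqrt L$ is within $O(1/d)$ of its maximum. ∎

*Remark 5.* The one-third rule was obtained in [1] from a bound for short deadlines. Part 3 shows that it also governs the exact exponent for long deadlines, at every task density $\nu$.

## VII. Numerical Examples

The following values are evaluations of the formulas above, not simulations.

First take $N=50$ in the short-deadline limit. Then $h_N\approx2.94$, so the tail exponent is about $17$ times the Rayleigh exponent. For a violation ratio of $10^{-6}$, formula (1) asks for $z\approx37.2$. By (8), $z\approx24.8$ suffices even for the whole batch. Since $z^2=abD^2$, formula (1) overstates the required vehicle flow by a factor of more than $2.2$.

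Next take a setting simulated in [1]: $N=50$, $B=10$, $S=10$ km, $L=60$ veh/km, $V_{\max}=100$ km/h and $L_{\max}=140$ veh/km. Here $\rho=5/6$ and $1/b=63$ s, and (11) places $D_{\mathrm c}$ between $127$ s and $135$ s.

At the default deadline of [1], $D=80$ s, the large-batch limit (10) is $0.36$ and (1) gives $0.38$. This is consistent with the agreement reported there. At $D=135$ s, formula (1) gives $0.064$, while the large-batch limit is zero.

## VIII. Conclusions

With Poisson arrivals and exponential returns, skipping finished tasks changes the delay law of balanced replication qualitatively. The short-deadline limit is exactly solvable. At any fixed load, large batches complete at an explicit critical deadline, beyond which the logarithm of the violation ratio has order $-N/\ln N$.

The proofs do not use the optimality of BETA. Two questions remain open: whether the Gaussian fluctuations of Theorem 2 persist at fixed load, and what replaces the speed $N/\ln N$ for other return-time distributions.

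## Appendix A: Proof of Lemma 1

Call the period with $k$ unfinished tasks *phase $k$*. Let $s_k$ be the value of $\gamma$ at its start, and let $q_k$ be the replica count of the task that ends it. Then
$$
s_n=s,\qquad s_{k-1}=\gamma_k-q_k,\qquad |q_k-\gamma_k/k|\le1 .
$$

When $\gamma=i$, the next event is an arrival with probability $1/(1+\varepsilon i)$. Put $\Psi(j)=\sum_{i=0}^{j-1}\ln(1+\varepsilon i)$. Given the earlier phases, $\Pr\{\gamma_k\ge j\}=e^{-(\Psi(j)-\Psi(s_k))}$ for $j\ge s_k$. We may therefore construct the jump chain by setting
$$
\gamma_k=\max\{j\ge s_k:\ \Psi(j)-\Psi(s_k)\le E_k\}. \tag{12}
$$
The $q_k$, the holding times and the arrivals after the last completion are generated with additional independent randomness. Note that $\gamma_k\ge1$.

*Proof of (5).* Since $s_k\le\gamma_{k+1}$ for $k<n$, (12) gives $\Psi(\max_k\gamma_k)\le\Psi(s)+\sum_jE_j$. Now use $\varepsilon\Psi(s)\le(\varepsilon s)^2/2$ and $\varepsilon\Psi(j)\ge\Lambda(\varepsilon(j-1))$ for $j\ge1$.

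*Proof of (4).* For $0\le i\le\gamma_k$ we have $\varepsilon i/\Theta\le\ln(1+\varepsilon i)\le\varepsilon i$. So (12) implies
$$
\frac{\varepsilon}{2\Theta}\Big[(\gamma_k-\tfrac12)^2-(s_k-\tfrac12)^2\Big]\le E_k\le\frac\varepsilon2\Big[(\gamma_k+1)^2-s_k^2\Big].
$$
For $c\ge0$, the map $y\mapsto\sqrt{y^2+c}$ is 1-Lipschitz, and it is nondecreasing for $y\ge0$. Hence
$$
\sqrt{s_k^2+2E_k/\varepsilon}-1\le\gamma_k\le\sqrt{s_k^2+2\Theta E_k/\varepsilon}+1 .
$$

Put $x_k=\gamma_k/k$ for $k\le n$, and $x_{n+1}=s/n$. The difference $s_k/k-x_{k+1}$ is zero for $k=n$ and equals $(x_{k+1}-q_{k+1})/k$ for $k<n$. Its absolute value is at most $1/k$, so
$$
\sqrt{x_{k+1}^2+\frac{2E_k}{\varepsilon k^2}}-\frac2k\le x_k\le\sqrt{x_{k+1}^2+\frac{2\Theta E_k}{\varepsilon k^2}}+\frac2k .
$$
On the other hand, $R_{n,k}^2=R_{n,k+1}^2+2E_k/k^2$, with $R_{n,n+1}=0$. Let $\delta_k=\sum_{j=k}^n2/j$. Backward induction on $k$, using the same two properties of the map, gives
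$$
\frac{R_{n,k}}{\sqrt\varepsilon}-\delta_k\le x_k\le\sqrt{\frac\Theta\varepsilon}\,R_{n,k}+\frac sn+\delta_k. \tag{13}
$$

Counting replicas yields $K_k+s=kx_k+\sum_{j>k}q_j$, which is within $n$ of $kx_k+\sum_{j>k}x_j$. Also
$$
k\delta_k+\sum_{j>k}\delta_j=2(n-k+1)\le2n .
$$
Substituting (13) proves (4). ∎

## Appendix B: Proof of Theorem 1

Write $R_k=R_{N,k}$ and $R_{N+1}=0$. The inverse of the first map in (3) is $E_k=k^2(R_k^2-R_{k+1}^2)/2$. Its Jacobian is triangular, with determinant $\prod_kk^2R_k$. Summation by parts gives
$$
\sum_{k=1}^N\frac{k^2(R_k^2-R_{k+1}^2)}2=\sum_{k=1}^N\frac{(2k-1)R_k^2}{2}. \tag{14}
$$
This proves (7). In particular, each $Z_{N,k}$ has a continuous distribution.

Apply Lemma 1 with $n=N$ and $s=0$, using the same $E_j$ for every $\varepsilon$. By (5), $\Theta\to1$. By (4), $\sqrt\varepsilon K_k\to Z_{N,k}$ for all $k$.

For $z>0$, the variable $\sqrt\varepsilon A(z/\sqrt{ab})$ has mean $z$ and variance $z\sqrt\varepsilon$, so it tends to $z$ in probability. By (6), the symmetric difference of the events $\{\sqrt{ab}\,C_k>z\}$ and $\{Z_{N,k}>z\}$ has probability tending to zero. This holds for every $k$ and $z$, and the joint convergence follows. ∎

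## Appendix C: Proof of Theorem 2

We omit the index $N$ from $R_{N,k}$ and $Z_{N,k}$. Put $W_k=R_k^2/2$ and $\sigma_k=\mathbb E[W_k]=\sum_{j=k}^Nj^{-2}$. Comparison with telescoping sums gives
$$
\frac1k-\frac1{N+1}\le\sigma_k\le\frac1{k-1/2}-\frac1{N+1/2}. \tag{15}
$$
Define $\bar Z_k=k\sqrt{2\sigma_k}+\sum_{j>k}\sqrt{2\sigma_j}$.

**Lemma 2.** *We have $\mathbb E[Z_1]\le\bar Z_1\le m_N$ and $\bar Z_1=\pi\sqrt{N/2}+O(1)$.*

*Proof.* The first inequality is Jensen's. Let $\varphi_c(x)=\sqrt{1/x-1/c}$ on $(0,c]$. This function decreases, and its integral is $\frac\pi2\sqrt c$.

Take $c=N+\frac12$. Since $\sqrt x\,\varphi_c(x)$ also decreases, $\int_0^{1/2}\varphi_c\ge\varphi_c(\frac12)$. Thus (15) gives
$$
\bar Z_1\le\sqrt2\sum_{k=1}^N\varphi_c(k-\tfrac12)\le\sqrt2\int_0^c\varphi_c=m_N .
$$
In the other direction, $\bar Z_1\ge\sqrt2\int_1^{N+1}\varphi_{N+1}\ge\pi\sqrt{(N+1)/2}-2\sqrt2$. ∎

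*Part 1.* For the lower bound, take $r_k=z/((2k-1)h_N)$ and $r_{N+1}=0$. Consider the event that $E_k>k^2(r_k^2-r_{k+1}^2)/2$ for all $k$. These thresholds are nonnegative, and by (14) their sum is $z^2/(2h_N)$. The event therefore has probability $e^{-z^2/(2h_N)}$. On it, $R_k>r_k$ for all $k$, and so $Z_1>\sum_kr_k=z$.

For the upper bound, we use Prékopa's theorem [10]: integrating a jointly log-concave function over some of its variables gives a log-concave function of the others. Completing the square in (7) gives
$$
e^{-\theta^2h_N/2}\,\mathbb E[e^{\theta Z_1}]
=(N!)^2\int_{r_1>\dots>r_N>0}\prod_{k=1}^Nr_k\exp\Big\{-\frac{2k-1}2\Big(r_k-\frac\theta{2k-1}\Big)^2\Big\}\,dr .
$$
The integrand, including the indicator of the convex domain, is log-concave in $(r,\theta)$. The logarithm of the left side is thus concave and lies below its tangent at $\theta=0$. By Lemma 2,
$$
\ln\mathbb E[e^{\theta Z_1}]\le\theta m_N+\theta^2h_N/2\qquad(\theta\ge0).
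$$
Markov's inequality with $\theta=(z-m_N)_+/h_N$ completes (8).

Since $Z_k=\sum_j\min\{R_j,R_k\}\le Z_1$, the ratio $P_N(z)/\Pr\{Z_1>z\}$ lies in $[1/N,1]$. The tail asymptotics follow.

*Part 2.* We have $\operatorname{Var}W_k=\sum_{j=k}^Nj^{-4}\le\sigma_k/k^2$. Therefore
$$
\mathbb E\big[(\sqrt{W_k}-\sqrt{\sigma_k})^2\big]\le\frac{\operatorname{Var}W_k}{\sigma_k}\le\frac1{k^2}. \tag{16}
$$
It follows that $\mathbb E|Z_k-\bar Z_k|\le\sqrt2(1+\ln N)$. If $k/N\to x\in(0,1)$, then (15) and a Riemann sum give
$$
\frac{\bar Z_k}{\sqrt{2N}}\to\sqrt{x(1-x)}+\int_x^1\sqrt{1/t-1}\,dt=\arccos\sqrt x .
$$
Hence $Z_{\lceil xN\rceil}/\sqrt{2N}\to\arccos\sqrt x$ in probability. By bounded convergence,
$$
P_N(y\sqrt{2N})=\int_0^1\Pr\{Z_{\lceil xN\rceil}>y\sqrt{2N}\}\,dx
$$
tends to the length of $\{x\in(0,1):\arccos\sqrt x>y\}$. This is the stated limit.

*Part 3.* Sum over $k$ the identity
$$
R_k=\sqrt{2\sigma_k}+\frac{W_k-\sigma_k}{\sqrt{2\sigma_k}}-\frac{(\sqrt{W_k}-\sqrt{\sigma_k})^2}{\sqrt{2\sigma_k}} .
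$$
By (15) and (16), the last terms have total expected absolute value at most
$$
\sum_{k=1}^Nk^{-3/2}\sqrt{\frac{N+1}{N+1-k}}=O(1).
$$
By Lemma 2, up to an error bounded in $L^1$, the difference $Z_1-\pi\sqrt{N/2}$ equals
$$
\sum_{j=1}^Nc_j(E_j-1),\qquad c_j=\frac1{j^2}\sum_{k=1}^j\frac1{\sqrt{2\sigma_k}} .
$$

The numbers $\sqrt{(N+1)/(N+1-k)}$ increase with $k$, and their average over $k\le N$ is at most $2\sqrt2$. So (15) gives $c_j\le2/\sqrt j$ for all $j$. It also gives $c_j\sim\frac{\sqrt2}3j^{-1/2}$, uniformly for $\ln N\le j\le N/\ln N$. The other indices contribute $O(\ln\ln N)$ to $\sum_jc_j^2$. Thus $\sum_jc_j^2\sim\frac29\ln N$ and $\sum_jc_j^3=O(1)$, and Lyapunov's central limit theorem applies. ∎

## Appendix D: Proof of Theorem 3

Choose the time unit so that $b=1$. Then $a=N/\rho$, $\varepsilon=\rho/N$ and $D=\tau$. We follow the process by a differential equation until few tasks remain, and then apply Lemma 1.

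### A. The deterministic path and part 1

For $k\ge1$, let $w=1-e^{-kv_{k-1}}\in(0,1)$. By (9), $kv_k=\ln(1+w)$. Hence
$$
\frac1k\Big(\frac1{v_k}-\frac1{v_{k-1}}\Big)=\frac1{\ln(1+w)}+\frac1{\ln(1-w)}=\frac1w\int_0^1\big[(1+w)^y-(1-w)^y\big]dy .
$$
The integrand equals $y\int_{-w}^w(1+x)^{y-1}dx$, which is at least $2yw$ by convexity. The right side is therefore at least one, and
$$
v_k\le\frac1{1/\rho+k(k+1)/2}. \tag{17}
$$
This gives $\rho\le f(\rho)\le\rho+2$. If $\rho<8$, put $c^2=2/\rho-1/4$. The partial fraction expansion of $\tanh$ gives
$$
f(\rho)\le\sum_{k\ge0}\frac2{(k+1/2)^2+c^2}=\frac{\pi\tanh(\pi c)}{c}\le\frac\pi c ,
$$
which is the last bound in (11). Each map $v\mapsto k^{-1}\ln(2-e^{-kv})$ is increasing and concave. So every $v_k$ is concave in $\rho$, and so is $f$.

On $[t_k,t_{k+1}]$ put $g=k\xi+(k+1)\zeta$. By (9), the final value of $\zeta$ on one interval equals the initial value of $\xi$ on the next. Hence $u$ and $g$ are continuous on $[0,f(\rho))$, and $u>0$ there. By (17),
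$$
g(t_k)=\frac{e^{kv_k}-1}{\rho}\to0,\qquad u(t_k)=\frac{g(t_k)}k\to0. \tag{18}
$$

Let $\psi$ be the piecewise linear interpolation of $x^2$ at the nonnegative integers. Then $u\psi(g/u)=k^2\xi+(k+1)^2\zeta$. From (10), $\xi'=-1/\rho-k\xi$ and $\zeta'=1/\rho-(k+1)\zeta$. Therefore
$$
u'=-g,\qquad g'=\frac1\rho-u\,\psi(g/u),\qquad(u(0),g(0))=(1,0). \tag{19}
$$

Put $r=g/u$. Since $\psi(r)\ge r^2$, we have $r'\le1/(\rho u)$, while $(1/u)'=r/u$. Thus $(r^2/2)'\le(1/u)'/\rho$, and integration gives $r^2\le(2/\rho)(1/u-1)$. As $u'=-ru$, it follows that $(\arccos\sqrt u)'\le1/\sqrt{2\rho}$ on $(0,f(\rho))$. By (18), $\arccos\sqrt u$ rises from $0$ to $\pi/2$ on this interval. Hence $f(\rho)\ge\pi\sqrt{\rho/2}$, which completes part 1.

### B. Concentration and part 2

Call an event *negligible* if its probability is at most $e^{-cN}$ for some $c>0$ and all large $N$. The next lemma follows the standard method of Kurtz [11], in the exponential form of Darling and Norris [12].

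**Lemma 3.** *Let $X(t)=(n(t),\gamma(t))/N$. For $t^*<f(\rho)$ and $\delta>0$, the event $\sup_{t\le t^*}|X(t)-(u(t),g(t))|>\delta$ is negligible.*

*Proof.* A task with $q$ replicas finishes at rate $q$ and removes $q$ replicas. In a balanced state, the squared replica counts sum to $n\psi(\gamma/n)$. So the drift of $X$ is exactly the vector field in (19).

We may assume $\delta<u(t^*)/2$. Stop $X$ when its distance from the path first exceeds $\delta$. Until then it stays in a fixed compact rectangle on which the first coordinate is bounded away from zero. There the drift is Lipschitz, the jumps are $O(1/N)$, and the total jump rate is $O(N)$.

Let $Y$ be either coordinate of the martingale part of the stopped process. These bounds give a constant $C$ such that $\exp\{\theta NY(t)-C\theta^2Nt\}$ is a supermartingale for $|\theta|\le1$. By the maximal inequality with small $\pm\theta$, the event $\sup_{t\le t^*}|Y(t)|>\delta'$ is negligible for every $\delta'>0$. Outside these events, Gronwall's inequality bounds the distance from the path by a constant times $\delta'$, up to and including the stopping time. For small $\delta'$, the process is therefore not stopped by time $t^*$. ∎

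For $\tau<f(\rho)$, Lemma 3 gives $p(D)\to u(\tau)>0$. For $\tau\ge f(\rho)$, monotonicity gives $\limsup p(D)\le u(t_k)$ for every $k$, and (18) applies. This proves part 2.

### C. Part 3

Let $\tau>f(\rho)$ and fix a small $\eta>0$. By (18), we can choose $t^*<f(\rho)$ such that $f(\rho)-t^*\le\eta$ and $u(t^*),g(t^*)\le\eta/2$. By Lemma 3, outside a negligible event the state $(n,s)$ at time $t^*$ satisfies
$$
u(t^*)N/2\le n\le\eta N,\qquad s\le\eta N. \tag{20}
$$

Condition on such a state, and apply Lemma 1 from time $t^*$. Let $A^*$ be the number of arrivals in $(t^*,\tau]$. It is Poisson with mean $N\ell$, where $\ell=(\tau-t^*)/\rho$. By Chernoff bounds,
$$
|A^*-N\ell|\le\eta N,\qquad\sum_{j=1}^nE_j\le2\eta N \tag{21}
$$
outside a negligible event, uniformly over the states (20).

Under (21), the right side of (5) is at most $(\rho\eta)^2/2+2\rho\eta$. Hence $\Theta\le\Theta_\eta$ for large $N$, where $\Theta_\eta$ is deterministic and tends to one as $\eta\to0$. Define
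$$
z_-=\sqrt{\rho N/\Theta_\eta}\,(\ell-4\eta),\qquad z_+=\sqrt{\rho N}\,(\ell+5\eta).
$$
When (21) holds, (4) and (6) give two implications.

- If $T>\tau$, then $K_1\ge A^*\ge N(\ell-\eta)$, and so $Z_{n,1}\ge z_-$.
- If $Z_{n,1}>z_+$, then $K_1>N(\ell+\eta)\ge A^*$, and so $T>\tau$.

By (8), for some $c>0$ and all large $N$,
$$
e^{-z_+^2/(2h_n)}-e^{-cN}\le\Pr\{T>\tau\mid n,s\}\le e^{-(z_--m_n)_+^2/(2h_n)}+e^{-cN}.
$$

Uniformly over (20), $2h_n/\ln N\to1$ and $m_n\le\frac\pi2\sqrt{2\eta N+1}$. The main terms thus have exponents of order at most $N/\ln N$, so negligible events do not affect them. Averaging over the state, we find that every limit point of $-\frac{\ln N}N\ln\Pr\{T>\tau\}$ lies between
$$
\Big(\sqrt{\rho/\Theta_\eta}\,(\ell-4\eta)-\pi\sqrt{\eta/2}\Big)_+^2\qquad\text{and}\qquad\rho(\ell+5\eta)^2 .
$$
As $\eta\to0$, both expressions tend to $(\tau-f(\rho))^2/\rho$. Finally, by (2), $\ln p(D)$ differs from $\ln\Pr\{T>D\}$ by at most $\ln N$, so it has the same normalized limit. ∎

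## References

[1] Z. Jiang, S. Zhou, X. Guo and Z. Niu, "Task replication for deadline-constrained vehicular cloud computing: Optimal policy, performance analysis and implications on road traffic," arXiv:1711.11114.

[2] S. Zhou, Y. Sun, Z. Jiang and Z. Niu, "Exploiting moving intelligence: Delay-optimized computation offloading in vehicular fog networks," arXiv:1902.09401.

[3] L. Chen and J. Xu, "Task offloading and replication for vehicular cloud computing: A multi-armed bandit approach," arXiv:1812.04575.

[4] Y. Sun, S. Zhou and Z. Niu, "Distributed task replication for vehicular edge computing: Performance analysis and learning-based algorithm," arXiv:2002.08833.

[5] S. Borst, O. Boxma, J. F. Groote and S. Mauw, "Task allocation in a multi-server system," *J. Scheduling*, vol. 6, 2003.

[6] A. Behrouzi-Far and E. Soljanin, "Efficient replication for straggler mitigation in distributed computing," arXiv:2006.02318.

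[7] D. Wang, G. Joshi and G. Wornell, "Efficient straggler replication in large-scale parallel computing," arXiv:1503.03128.

[8] F. Poloczek and F. Ciucu, "Contrasting effects of replication in parallel systems: From overload to underload and back," arXiv:1602.07978.

[9] J. F. C. Kingman, "The coalescent," *Stochastic Process. Appl.*, vol. 13, 1982.

[10] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[11] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, vol. 7, 1970.

[12] R. W. R. Darling and J. R. Norris, "Differential equation approximations for Markov chains," *Probab. Surveys*, vol. 5, 2008.
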